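# Central Limit Theorems for Convergent Stochastic Approximation Algorithms with an Arbitrary Jacobian, with Application to General Urn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic approximation algorithm in $\mathbb R^d$ with step $1/n$, on the event that it converges. The drift has a Hölder derivative. The noise has bounded conditional moments of order $2+\alpha$, and its conditional covariance is a positive definite Hölder function of the state, up to a polynomially small error. We prove that the fluctuations around a suitable random orbit of the mean differential equation are asymptotically Gaussian, with an explicit normalization and with no condition on the Jacobian at the limit. If no eigenvalue has real part $-1/2$, it suffices to have a $C^1$ drift, random steps equivalent to $1/n$, and a Lindeberg noise with convergent conditional covariance. At the eigenvalue $-1/2$ we show that a $C^1$ drift does not suffice. The results apply to multiple drawing urns with bounded replacements whose normalized composition converges to a positive vector. We also exhibit an urn with fluctuations of order $\sqrt{n\ln n\ln\ln n}$.

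## 1 Introduction

### 1.1 Stochastic Approximation Algorithms

**Definition 1.** A stochastic approximation algorithm (SAA) is a sequence in $\mathbb R^d$ satisfying
$$Z_{n+1}=Z_n+\frac{h(Z_n)}{\gamma_{n+1}}+\frac{Y_{n+1}+r_{n+1}}{n+1},\qquad n\ge1. \tag{1}$$
Here $Z_n$, $Y_n$, $r_n$ and $\gamma_n>0$ are adapted to a filtration $(\mathcal F_n)$, and the $Y_n$ are square integrable martingale differences.

Suppose that $Z_n\to\Theta$ and $\gamma_n\sim n$, and put $A=\nabla h(\Theta)$. We call $\{\operatorname{Re}z=-1/2\}$ the *critical line*. The theorems of Sacks [Sac58] and Fabian [Fab68] give a Gaussian limit for $\sqrt n(Z_n-\Theta)$ when the spectrum of $A$ lies to the left of this line. Zhang [Zha16] found the leading order of $Z_n-\Theta$ for every stable $A$. Dereich and Kassing [DK19] treated averaged gradient algorithms near a stable manifold of zeros.

Eigenvalues to the right of the critical line produce random terms that hide the Gaussian fluctuation. In dimension one, Major and Révész [MR73] recovered it by subtracting these terms. Maulik, Roy and Sadhukhan [MRS24] give a detailed treatment, and leave the case $A=0$ open for their model.

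Our starting point is the multidimensional result of [LT, Theorems 4 and 5], which allows random steps. It requires a smooth drift, a deterministic limit, a rate for $\gamma_n/n$, and a stable diagonalizable $A$. For nonlinear $h$ it also requires a gap condition: the real parts of the eigenvalues to the right of the critical line must differ by a factor less than two. That paper asks for a limit theorem at touch points, where $A$ is singular.

The recursion of [LT] takes the form (1) after rescaling $h$ and $\gamma_n$ and removing the conditional mean from the noise. Its matrix $\Gamma$ plays the role of $-A$.

### 1.2 General Urn Models

An urn contains balls of $d$ colors and has composition $M_n$ at time $n$. At each step we sample $m$ balls, with or without replacement, and return them. If the sample has composition $v$, we add a vector $R_{n+1}$ drawn from a finitely supported law $\mu_v$ on $\mathbb Z^d$. We assume that the urn is tenable, so that every step can be carried out.

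For $m=1$, branching and linear methods give precise results; see [Jan04, MN18, KKM26]. For $m\ge2$ the mean dynamics is in general nonlinear, and stochastic approximation is the usual tool [LMS18].

### 1.3 The Urn Viewed as a Stochastic Approximation Algorithm

Let $\mathcal H$ be the affine hull of the supports of the $\mu_v$. Then $Z_n=(M_n-M_0)/n$ belongs to $\mathcal H$, and $Z_{n+1}-Z_n=(R_{n+1}-Z_n)/(n+1)$. The step is therefore deterministic, even for an unbalanced urn. For $\sum_i z_i>0$ put
$$p_v(z)=\binom{m}{v_1,\dots,v_d}\prod_i\Big(\frac{z_i}{\sum_j z_j}\Big)^{v_i},\qquad \mu^z=\sum_vp_v(z)\mu_v,$$
$$h(z)=\operatorname{mean}(\mu^z)-z,\qquad \Sigma(z)=\operatorname{Cov}(\mu^z). \tag{2}$$

### 1.4 Main Assumptions

Fix an open set $O\subset\mathbb R^d$. Let $\Omega_0$ be the event that $Z_n$ converges to a point $\Theta\in O$, which may be random. A prime denotes transposition. Our first set of assumptions is as follows.

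**(A1)** $h$ is $C^1$ on $O$. Almost surely on $\Omega_0$, $\gamma_n/n\to1$ and $\sqrt n\,r_n\to0$.

**(A2)** Almost surely on $\Omega_0$, $E(Y_nY_n'\mid\mathcal F_{n-1})$ tends to a random matrix $\Sigma_Y$, and $E(|Y_n|^2\mathbf 1_{|Y_n|>\varepsilon\sqrt n}\mid\mathcal F_{n-1})\to0$ for all $\varepsilon>0$.

The second set involves an exponent $\alpha\in(0,1]$ and implies the first.

**(B1)** $\gamma_n=n$, and $h$ has a locally $\alpha$-Hölder derivative on $O$.

**(B2)** There is a locally $\alpha$-Hölder map $\Sigma$ from $O$ to the positive definite matrices with the following property. For every compact $K\subset O$ there is a constant $C$ such that, for $n\ge C$, on $\{Z_n\in K\}$,
$$|r_{n+1}|\le Cn^{-1/2-\alpha},\quad \|E(Y_{n+1}Y_{n+1}'\mid\mathcal F_n)-\Sigma(Z_n)\|\le Cn^{-\alpha},\quad E(|Y_{n+1}|^{2+\alpha}\mid\mathcal F_n)\le C.$$

### 1.5 Notations

We put $\tau_n=\sum_{k\le n}1/\gamma_k$. A function of $t$ is *tempered* if it is $O(e^{\varepsilon t})$ for every $\varepsilon>0$. It is *exponentially small* if it is $O(e^{-\varepsilon t})$ for some $\varepsilon>0$. For sequences these words refer to $t=\ln n$.

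We say that $\xi_n\to\mathcal N(0,V)$ *stably on* an event $\Omega_1$ if $E(\mathbf 1_Fe^{ib'\xi_n})\to E(\mathbf 1_Fe^{-b'Vb/2})$ for all vectors $b$ and all events $F\subset\Omega_1$.

An *orbit* is a solution $x:[t_0,\infty)\to O$ of $\dot x=h(x)$ that converges in $O$. A *random orbit* has measurable $t_0$ and $x(t_0)$. Along an orbit put $A_x(t)=\nabla h(x(t))+I/2$, and let $\Phi_x(t,s)$ be the propagator of $\dot v=A_xv$. The *adjoint equation* is $\dot\psi=-A_x'\psi$, and $\mathcal L_x$ is the space of its square integrable solutions. Under (B2) we define, for $t>t_0$,
$$Q_x(t;s_1,s_2)=\int_{s_1}^{s_2}\Phi_x(t,s)\Sigma(x(s))\Phi_x(t,s)'\,ds,$$
$$V_x(t)=\Big(Q_x(t;t_0,t)^{-1}+\lim_{T\to\infty}Q_x(t;t,T)^{-1}\Big)^{-1}. \tag{3}$$
The limit exists by monotonicity. Formula (3) has the form of the two-filter formula of linear smoothing [FP69].

### 1.6 Aim of the Paper

Our main result is Theorem 2, a central limit theorem under (B1) and (B2) with no hypothesis on $A$. Theorem 1 treats spectra that avoid the critical line, under (A1) and (A2) only.

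Both theorems center $Z_n$ on a random orbit. The idea of shadowing an SAA by an orbit is due to Benaïm and Hirsch [BH96, Ben99]. We also use the Lyapunov–Perron method [Cop78], blockwise coupling in the spirit of [BP79], the Anosov–Sinai argument for absolute continuity [AS67], and Rényi mixing [Rén58]. Near independence of a limit and the later noise was exploited by Zhang [Zha14] for randomly reinforced urns.

### 1.7 Organization of the Paper

Sections 2 and 3 state the results for algorithms and for urns. Section 4 contains preliminary lemmas, and Sections 5 and 6 contain the proofs. Examples and a discussion follow in Sections 7 and 8.

## 2 Main Results

**Theorem 1.** *Assume (A1) and (A2).*

1. *There is a random orbit $X$ such that $U_n=\sqrt n\,(Z_n-X(\tau_n))$ is almost surely tempered on $\Omega_0$.*
2. *For every such $X$, $U_n\to\mathcal N(0,V)$ stably on the part of $\Omega_0$ where $A=\nabla h(\Theta)$ has no eigenvalue on the critical line. The covariance is*
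$$V=\frac1{2\pi}\int_{\mathbb R}\big((i\omega-\tfrac12)I-A\big)^{-1}\Sigma_Y\big((-i\omega-\tfrac12)I-A'\big)^{-1}d\omega. \tag{4}$$

Off the critical line, Theorem 1 thus dispenses with the gap condition, diagonalizability, stability, higher smoothness and step rate of [LT]. Touch points and non-isolated zeros are allowed.

**Theorem 2.** *Assume (B1) and (B2).*

1. *There is a random orbit $X$ such that, almost surely on $\Omega_0$, $U_n=\sqrt n\,(Z_n-X(\ln n))$ is tempered and*
$$\psi(\ln n)'U_n\to0\quad\text{along the powers of }2,\quad\text{for every }\psi\in\mathcal L_X. \tag{5}$$
2. *For every such $X$,*
$$\sqrt n\,V_X(\ln n)^{-1/2}\big(Z_n-X(\ln n)\big)\longrightarrow\mathcal N(0,I)\quad\text{stably on }\Omega_0 .$$

The difficult case is when $A$ has eigenvalues both on the critical line and on the imaginary axis. The size of the fluctuations is then no longer determined by $A$, as Theorem 5 shows. Moreover $V_X$ depends, through $X$, on the whole noise sequence, so the martingale central limit theorem does not apply directly.

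The next result shows that the critical line must be excluded from Theorem 1, and that the Hölder condition on $\nabla h$ cannot be dropped from Theorem 2. For related examples see [KP95] and [Zha16, Remark 2.1].

**Theorem 3.** *Let $d=1$, $\gamma_n=n$, $r_n=0$, $Z_1=0$, and let the $Y_n$ be independent symmetric signs. There is a $C^1$ drift with $\nabla h(0)=-1/2$ such that $Z_n\to0$ almost surely and $P(Z_n<X(\ln n))\to1$ for every random orbit $X$.*

## 3 Application to Urn Models

### 3.1 Multiple Drawing Urns

**Theorem 4.** *Consider the urn of Section 1.2, balanced or not, with $Z_n$, $h$ and $\Sigma$ as in Section 1.3, in the Euclidean space $\mathcal H$.*

1. *The conclusions of Theorem 1 hold, with $\Sigma_Y=\Sigma(\Theta)$, on the event that $M_n/n$ has a nonzero limit.*
2. *The conclusions of Theorem 2 hold on the event that $M_n/n$ has a limit with all coordinates positive.*

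### 3.2 A Four-Color Urn with Unusual Rates

Fix even integers $2\le q\le p$ and a real $b$ with $0<|b|\le1/2$. The colors are the pairs $(u,v)\in\{-1,1\}^2$, and the urn holds one ball at time $1$. At each step we draw $p+q+2$ balls with replacement, with colors $(u_i,v_i)_{0\le i\le p}$ and $(\tilde u_i,\tilde v_i)_{0\le i\le q}$. We add one ball whose coordinates are conditionally independent signs with means
$$\frac1{p+1}\sum_{i=0}^pu_i-\frac1p\prod_{i=0}^pu_i\qquad\text{and}\qquad \tilde v_0\Big(\frac12-b\,\tilde u_1\cdots\tilde u_q\Big).$$
Both numbers lie in $[-1,1]$. Let $(x_n,y_n)$ be the average color at time $n$.

**Theorem 5.** *Almost surely $(x_n,y_n)\to0$. There is a random orbit $(x(t),y(t))$ such that*
$$\Big(\sqrt n\,(x_n-x(\ln n)),\ \sqrt{n/s_n}\,(y_n-y(\ln n))\Big)\xrightarrow{\ D\ }\mathcal N(0,I_2),$$
*where*
$$s_n=\begin{cases}(\ln n)^{q/p}/(2|b|)&\text{if }q<p,\\ \ln n/(1+2b)&\text{if }q=p,\ b>-1/2,\\ \ln n\,\ln\ln n&\text{if }q=p,\ b=-1/2.\end{cases}$$
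*If $b>0$ or $q=p$, the term $y(\ln n)$ can be omitted.*

In all these cases the Jacobian at the limit is $\operatorname{diag}(0,-1/2)$.

## 4 Preliminaries

We use two classical results.

- **Martingale central limit theorem** [HH80, Corollary 3.1]. Let $(\xi_{nk})_{k\le k_n}$, with $k_n\uparrow\infty$, be square integrable real martingale differences for one filtration. Suppose that, in probability, $\sum_kE(\xi_{nk}^2\mid\mathcal F_{k-1})\to s^2<\infty$ and $\sum_kE(\xi_{nk}^2\mathbf 1_{|\xi_{nk}|>\varepsilon}\mid\mathcal F_{k-1})\to0$ for all $\varepsilon>0$. Then $\sum_k\xi_{nk}\to\mathcal N(0,s^2)$ stably.
- **Robbins–Siegmund theorem** [RS71]. Let $\xi_n,\eta_n\ge0$ be adapted, with $E(\xi_{n+1}\mid\mathcal F_n)\le\xi_n-\eta_n+Cn^{-2}$. Then almost surely $\xi_n$ converges and $\sum\eta_n<\infty$.

Let $A$ be a real matrix with no eigenvalue of real part $-\beta$. Let $P_-$ and $P_+$ be the spectral projections for $\operatorname{Re}z<-\beta$ and $\operatorname{Re}z>-\beta$, with ranges $E_-$ and $E_+$. Put
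$$G(t)=e^{tA}P_-\quad(t\ge0),\qquad G(t)=-e^{tA}P_+\quad(t<0).$$
Then $\|G(t)\|\le Ce^{-\beta t-2\varepsilon|t|}$ for some $\varepsilon>0$. For functions on $[T,\infty)$ write $\|u\|_\beta=\sup_{t\ge T}e^{\beta t}|u(t)|$.

**Lemma 1.**

(a) *Let $R(t)\to0$, and let $T$ be large, depending only on $A,\beta,R$. If $\|e\|_\beta<\infty$ and $b\in E_-$, then $\dot u=(A+R)u+e$ has exactly one solution with $\|u\|_\beta<\infty$ and $P_-u(T)=b$. It satisfies*
$$u(t)=G(t-T)b+\int_T^\infty G(t-s)\big(R(s)u(s)+e(s)\big)ds, \tag{6}$$
*and $\|u\|_\beta\le C\|e\|_\beta$ if $b=0$. If moreover $\|e\|_{\beta_1}<\infty$, where $\beta_1>\beta$ and no eigenvalue has real part in $[-\beta_1,-\beta]$, then $\|u\|_{\beta_1}<\infty$.*

(b) *Let $h$ be $C^1$ near $\theta$, $A=\nabla h(\theta)$ and $\beta>0$. Suppose that $y(t)\to\theta$, $a(t)\to1$ and $\dot y=a\,h(y)+e$ with $e=O(e^{-\beta t})$. Then some solution of $\dot x=a\,h(x)$ on a half-line satisfies $y-x=O(e^{-\beta t})$.*

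(c) *Let $x$ be an orbit and $\dot v=A_xv$. If $\psi'v=0$ for every exponentially small adjoint solution $\psi$, then $v$ is tempered.*

*Proof.* (a) Convolution with $G$ has norm at most $M=\int e^{\beta t}\|G(t)\|dt$. The homogeneous solutions of $\dot u=Au$ with finite norm are the $G(t-T)b$. Hence the problem is equivalent to (6), which is a contraction once $\sup_{t\ge T}\|R(t)\|\le1/(2M)$. For the last assertion, enlarge $T$ so that it suits both exponents, and use existence for $\beta_1$ and uniqueness for $\beta$.

(b) For $u=y-x$, use (6) with $b=0$ and with $Ru$ replaced by $a(h(y)-h(y-u))-Au$. This term vanishes at $u=0$. For large $T$ its Lipschitz constant is at most $1/(2M)$ on the ball $\|u\|_\beta\le2M\|e\|_\beta$. We obtain a contraction of that ball.

(c) Let $k$ be the number of eigenvalues of $\lim A_x$ with nonpositive real part. By (a) with $\beta<0$ near $0$, the tempered solutions form a space of dimension $k$. By (a) for the adjoint equation with $\beta>0$ near $0$, the exponentially small adjoint solutions form a space of dimension $d-k$. Since $\psi'v$ is constant in time, these spaces annihilate each other. By dimension, the first is the whole annihilator of the second. ∎

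In the next two lemmas, $h$ and $\Sigma$ are as in (B1) and (B2). Let $\mathcal K_x(t,a)$ be the set of square integrable, left continuous functions $g$ on $[t_0,\infty)$ that solve the adjoint equation on each side of $t$ and satisfy $g(t)-g(t+)=a$. Put $\|g\|_x^2=\int_{t_0}^\infty g'\Sigma(x)g\,ds$. This norm is equivalent to the $L^2$ norm.

**Lemma 2.** *We have $a'V_x(t)a=\min\{\|g\|_x^2:g\in\mathcal K_x(t,a)\}$. If $t_j\to\infty$ and $a_j'V_x(t_j)a_j=1$, then the minimizers $g_j$ are uniformly bounded and tend to $0$ locally uniformly.*

*Proof.* Write $g(s)=\Phi_x(t,s)'a_1$ for $s\le t$ and $g(s)=-\Phi_x(t,s)'a_2$ for $s>t$, where $a_1+a_2=a$. Put $P=Q_x(t;t_0,t)$ and $Q_T=Q_x(t;t,T)$. The integral of $g'\Sigma(x)g$ up to time $T$ is $a_1'Pa_1+a_2'Q_Ta_2$. Its minimum is $a'(P^{-1}+Q_T^{-1})^{-1}a$, attained at $a_1=P^{-1}(P^{-1}+Q_T^{-1})^{-1}a$.

These minima increase to $a'V_x(t)a$, which is therefore a lower bound for $\|g\|_x^2$. By Fatou's lemma the bound is attained at $a_1=P^{-1}V_x(t)a$.

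The $g_j$ are bounded in $L^2$ and solve a linear equation with bounded coefficients on each side of $t_j$. Hence they are uniformly bounded. Any subsequence has a further subsequence that converges locally uniformly, and so weakly in $L^2$, to some $\psi\in\mathcal L_x$. By minimality $g_j$ is orthogonal to $\mathcal L_x$ for $\|\cdot\|_x$. Thus $\|\psi\|_x=0$. ∎

**Lemma 3.** *Let $x$ and $\tilde x$ be orbits, possibly with different initial times, whose difference is exponentially small.*

(a) *Each $\psi\in\mathcal L_x$ differs from an element of $\mathcal L_{\tilde x}$ by an exponentially small function.*

(b) *$V_{\tilde x}(t)^{-1/2}V_x(t)^{1/2}\to I$.*

*Proof.* For small $\beta>0$ we have $A_x-A_{\tilde x}=O(e^{-2\beta t})$. By Lemma 1(a) there are $T$ and $C$ such that, for every bounded $g$, the equation
$$\dot w=-A_{\tilde x}'w+(A_x-A_{\tilde x})'g$$
has a continuous solution on $[T,\infty)$ with $\|w\|_\beta\le C\sup_{s\ge T}e^{-\beta s}|g(s)|$. Wherever $g$ solves the adjoint equation along $x$, the sum $g+w$ solves it along $\tilde x$. We extend $g+w$ backward from $T$ by that equation. Taking $g=\psi$ proves (a).

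Next take the functions $g_j$ of Lemma 2. Then $\|w_j\|_\beta\to0$, and $g_j+w_j\in\mathcal K_{\tilde x}(t_j,a_j)$. Since $g_j\to0$ locally uniformly and $\Sigma(x)-\Sigma(\tilde x)\to0$, we get $\|g_j+w_j\|_{\tilde x}\to1$. Hence $\limsup a_j'V_{\tilde x}(t_j)a_j\le1$.

By symmetry, $a'V_{\tilde x}(t)a/a'V_x(t)a\to1$ uniformly in $a\ne0$. Every limit point of $V_{\tilde x}^{-1/2}V_x^{1/2}$ is therefore orthogonal. Its eigenvalues are real and nonnegative, because a product of two positive definite matrices has positive eigenvalues. So every limit point equals $I$. ∎

The last lemma shows that passing to a shadowing trajectory preserves absolute continuity.

**Lemma 4.** *Let $A$ and $\beta>0$ be as above. There is $\delta>0$ with the following property. Let $(t_k)_{k\ge K}$ have increments $\Delta_k\in[\ln2,\ln4]$. Let $f_k,\tilde f_k$ be $C^1$ maps of $\mathbb R^d$ whose Jacobians are everywhere within $\delta$ of $L_k=e^{\Delta_kA}$. Suppose that the $\nabla f_k$ are uniformly $\alpha$-Hölder, and that*
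$$\sup|\tilde f_k-f_k|=O(e^{-\beta t_k}),\qquad\sum_k\sup\|\nabla\tilde f_k-\nabla f_k\|<\infty .$$
*Then there is a Borel map $H$ such that the sequences*
$$z_K=z,\quad z_{k+1}=\tilde f_k(z_k),\qquad\qquad x_K=H(z),\quad x_{k+1}=f_k(x_k)$$
*satisfy $z_k-x_k=O(e^{-\beta t_k})$. The preimage under $H$ of a Lebesgue null set is null.*

*Proof.* The difference $u_k=z_k-x_k$ must satisfy $u_{k+1}=L_ku_k+R_k(u_k)$, where $R_k(u)=\tilde f_k(z_k)-f_k(z_k-u)-L_ku$. The map $R_k$ is $\delta$-Lipschitz and $R_k(0)=O(e^{-\beta t_k})$. For $K<N\le\infty$ consider
$$u_k=\sum_{K\le j<N}G(t_k-t_{j+1})R_j(u_j),\qquad K\le k\le N.$$
For finite $N$ this is equivalent to the recursion with the boundary conditions $P_-u_K=0$ and $P_+u_N=0$. For small $\delta$ it is a contraction in the norm $\sup_k e^{\beta t_k}|u_k|$. So it has a unique solution of finite norm, and $|u_k|\le Ce^{-\beta t_k}$ uniformly in $N$ and $z$.

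Put $H_N(z)=z-u_K$ and $H=H_\infty$. Subsequential limits of the finite solutions solve the equation for $N=\infty$, so $H_N\to H$ pointwise. For finite $N$, the map $H_N$ is $C^1$ by the implicit function theorem. It is bijective, since exchanging $f$ and $\tilde f$ gives its inverse.

We now bound its Jacobian from below. Choose norms on $E_\pm$ and $\kappa>0$ such that
$$\|L_k|_{E_-}\|\le e^{-(\beta+\kappa)\Delta_k},\qquad \|L_k^{-1}|_{E_+}\|\le e^{(\beta-\kappa)\Delta_k}.$$
A matrix $M$ near $L_k$, written in blocks, sends the graph of a linear map $\Lambda:E_+\to E_-$ with $\|\Lambda\|\le1$ to the graph of
$$(M^{-+}+M^{--}\Lambda)(M^{++}+M^{+-}\Lambda)^{-1}.$$
For $M=L_k$ this transformation is linear, with norm at most $4^{-\kappa}$. For small $\delta$ it is therefore a uniform contraction of the unit ball, and it is Lipschitz in $M$.

Start from $\Lambda=0$, and let $\Lambda_k$ and $\tilde\Lambda_k$ be the sequences generated by $M_k=\nabla f_k(x_k)$ and $\tilde M_k=\nabla\tilde f_k(z_k)$. The hypotheses give $\sum\|M_k-\tilde M_k\|\le C$, and hence $\sum\|\Lambda_k-\tilde\Lambda_k\|\le C$.

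We have $P_-H_N(z)=P_-z$ and $P_+x_N=P_+z_N$. Differentiating the second identity along $E_+$ gives
$$|\det\nabla H_N|=\prod_{K\le k<N}\frac{|\det(\tilde M_k^{++}+\tilde M_k^{+-}\tilde\Lambda_k)|}{|\det(M_k^{++}+M_k^{+-}\Lambda_k)|}\ge c>0,$$
uniformly in $N$ and $z$. For an open set $F$, Fatou's lemma now gives
$$\operatorname{Leb}(H^{-1}F)\le\liminf_N\operatorname{Leb}(H_N^{-1}F)\le c^{-1}\operatorname{Leb}(F).$$
Outer regularity completes the proof. ∎

The solutions in Lemmas 1 and 4 are limits of Picard iterations, so they depend measurably on the data. The space $\mathcal L_x$ is also measurable in $x$. Indeed, the orthogonal projection onto its initial values is $\lim_{\varepsilon\downarrow0}\lim_{T\to\infty}(I+\varepsilon Q_x(t_0;t_0,T))^{-1}$.

## 5 Proof of Limit Theorems

### 5.1 Proof of Theorem 1

We work on $\Omega_0$. Constants in pathwise estimates may be random.

**Step 1: bounds on the noise.** Put
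$$S_n=\sum_{k=2}^n(Y_k+r_k),\qquad W(t)=e^{-t/2}S_{\lfloor e^t\rfloor},\qquad W^*_\varepsilon(t)=\sup_{s\ge0}e^{-\varepsilon|s-t|}|W(s)|.$$
The contribution of the $r_k$ to $W(t)$ tends to $0$. Let $W^L$ be defined like $W$, from the increments $Y_k\mathbf 1\{E(|Y_k|^2\mid\mathcal F_{k-1})\le L\}$. Almost surely on $\Omega_0$, all these indicators equal $1$ when $L$ is large. Doob's inequality and orthogonality give
$$E\sup_{j\le s\le j+1}|W^L(s)|^2\le CL,\qquad E|W^L(s+u)-W^L(s)|^2\le CL(u+e^{-s})\quad(0\le u\le1). \tag{7}$$
Summing the first bound with exponential weights shows that $W$ is tempered. It also shows that $W_\varepsilon^*(t)$ is bounded in probability as $t\to\infty$. By monotonicity in $\varepsilon$, this remains true for a random $\varepsilon>0$.

**Step 2: the orbit.** Put $y(\ln n)=Z_n-S_n/n$ and interpolate linearly. Then $y(t)\to\Theta$, and by (1),
$$y(\ln(n+1))-y(\ln n)=\frac{h(Z_n)}{\gamma_{n+1}}+\frac{S_n}{n(n+1)} .$$
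For $\ln n\le t<\ln(n+1)$ put $a(t)=1/(\gamma_{n+1}\ln(1+1/n))$, so that $a(t)\to1$. On this interval $Z_n-y(t)=S_n/n+O(1/n)$. Since $h$ is $C^1$,
$$\dot y=a\,h(y)+e^{-t/2}w,\qquad w=(I+A+o(1))W+o(1). \tag{8}$$
In particular $\dot y\to h(\Theta)$, so $h(\Theta)=0$.

Choose $\beta\in(0,1/2)$ such that $A$ has no eigenvalue with real part in $(-1/2,-\beta]$. Lemma 1(b) gives a solution of $\dot x=a\,h(x)$ with $y-x=O(e^{-\beta t})$. This difference solves a linear equation with matrix $A+o(1)$ and forcing $e^{-t/2}w$. By Lemma 1(a), $v=e^{t/2}(y-x)$ is tempered.

We can write $x(t)=X(\tau_1+\int_0^ta)$ for an orbit $X$, and then $x(\ln n)=X(\tau_n)$. Thus $U_n=W(\ln n)+v(\ln n)$, which proves part 1. Conversely, any $X$ as in part 1 defines in this way a tempered $v$.

**Step 3: linearization.** Suppose that no eigenvalue lies on the critical line. We have $\dot v=(A+I/2+o(1))v+w$. Apply (6) to the matrix $A+I/2$, with $\beta<0$ near $0$. The function $G$ is the same as for $\beta=0$, so $\|G(t)\|\le Ce^{-2\varepsilon|t|}$.

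The quantity $v^*(t)=\sup_{s\ge T}e^{-\varepsilon|s-t|}|v(s)|$ is finite. For large $T$, (6) gives $v^*(t)\le\frac12v^*(t)+C(1+W_\varepsilon^*(t))$. Inserting the resulting bound into (6) gives, at $t=\ln n$,
$$U_n=W(t)+\int_0^\infty G(t-s)(I+A)W(s)\,ds+o(1)\big(1+W_\varepsilon^*(t)\big). \tag{9}$$

**Step 4: the limit.** Let $F_n=\{P(\Omega_0\mid\mathcal F_{\lfloor\sqrt n\rfloor})>1/2\}$, so that $\mathbf 1_{F_n}\to\mathbf 1_{\Omega_0}$ almost surely. Apply the martingale central limit theorem to linear combinations of partial sums of $\mathbf 1_{F_n}Y_k/\sqrt n$, $k>\sqrt n$. The omitted terms are negligible by Step 1.

It follows that the finite dimensional laws of $W(\ln n+\cdot)$ converge stably on $\Omega_0$ to those of $e^{-s/2}\Sigma_Y^{1/2}\mathsf B(e^s)$, where $\mathsf B$ is an independent Brownian motion. By stability, this convergence holds jointly with $A$.

In (9), the part of the integral with $|s-t|>\ell$ is at most $Ce^{-\varepsilon\ell}W^*_\varepsilon(t)$. By (7), the remaining part is approximated in probability by Riemann sums. So we may pass to the limit in (9).

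Given $A$ and $\Sigma_Y$, the limit process is stationary and Gaussian, with spectral density $\Sigma_Y/(2\pi|i\omega+1/2|^2)$. The filter in (9) has transfer function
$$I+\big((i\omega-\tfrac12)I-A\big)^{-1}(I+A)=(i\omega+\tfrac12)\big((i\omega-\tfrac12)I-A\big)^{-1}.$$
This gives (4). ∎

### 5.2 Proof of Theorem 2

Here $\tau_n=\ln n+c+O(1/n)$. After a time shift, Theorem 1 gives an orbit for which $\sqrt n(Z_n-X(\ln n))$ is tempered.

We shall replace the noise, block by block, with Gaussian variables. We then construct an auxiliary orbit which is independent of these variables up to an absolutely continuous change of measure. The probability space is enlarged by independent variables as needed.

**Step 1: localization.** Let $\theta\in O$ be a zero of $h$, and in this proof put $A=\nabla h(\theta)$. Choose $\beta\in(0,1/2)$ such that no eigenvalue has real part $-\beta$, and let $\delta$ be given by Lemma 4. Let $\chi$ be a smooth cutoff, equal to $1$ on the open ball $B$ of center $\theta$ and radius $\rho$, supported in the doubled ball, and with gradient $O(1/\rho)$. Replace $h$ and $\Sigma$ by
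$$\chi h+(1-\chi)A(\cdot-\theta)\qquad\text{and}\qquad\chi\Sigma+(1-\chi)\Sigma(\theta).$$
Now $\nabla h$ and $\Sigma$ are bounded and globally $\alpha$-Hölder, and $\Sigma$ is uniformly positive definite. For small $\rho$, the flow $\phi_t$ of the new drift satisfies $\|\nabla\phi_t-e^{tA}\|\le\delta/2$ for $0\le t\le\ln4$.

Fix a large $m_0$. From the first time $n\ge m_0$ at which $Z_n\notin B$, continue (1) with the new drift, with $r_{n+1}=0$, and with Gaussian noise of covariance $\Sigma(Z_n)$. The bounds of (B2) then hold everywhere for $n\ge m_0$. The process is unchanged on
$$\Omega_1=\Omega_0\cap\{\Theta\in B,\ Z_n\in B\text{ for all }n\ge m_0\}.$$
Countably many such events cover $\Omega_0$ almost surely. By Lemma 3, the assertions of the theorem depend only on the tails of the orbits. We may therefore work on $\Omega_1$ with the modified data, and extend orbits backward by the modified flow.

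**Step 2: Gaussian blocks.** A *grid* is a sequence of integers $n_k\ge m_0$ with $2\le n_{k+1}/n_k\le4$. Fix a grid, and put $t_k=\ln n_k$ and $f_k=\phi_{t_{k+1}-t_k}$. Let $Q_k(z)=Q_x(t_{k+1};t_k,t_{k+1})$, where $x$ is the solution with $x(t_k)=z$.

The matrices $Q_k$ are bounded, positive definite and $\alpha$-Hölder, all uniformly in $k$ and $z$. Let $\sigma_k$ be a mollification of $Q_k^{1/2}$ at scale $n_k^{-1/4}$. It is bounded and uniformly positive definite, and
$$\|\sigma_k-Q_k^{1/2}\|\le Cn_k^{-\alpha/4},\qquad\|\nabla\sigma_k\|\le Cn_k^{1/4}. \tag{10}$$
Let $\eta_k$ be independent standard Gaussian vectors, independent of everything else. Put
$$\varepsilon_k=n_k^{-\alpha/8},\qquad \hat Z_k=Z_{n_k}+n_k^{-1/2}\varepsilon_k\eta_k .$$
Each $\hat Z_k$ has a density.

**Lemma 5.** *There are independent standard Gaussian vectors $\xi_k$ such that $(\xi_j)_{j>k}$ is independent of $\hat Z_k$ for each $k$ and, almost surely on $\Omega_1$, for all large $k$,*
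$$\hat Z_{k+1}=\tilde f_k(\hat Z_k),\qquad\text{where }\tilde f_k(z)=f_k(z)+n_{k+1}^{-1/2}\sigma_k(z)\xi_{k+1}. \tag{11}$$

*Proof.* Work on $\{Z_{n_k}\in B\}$ and write $E_k=E(\cdot\mid\mathcal F_{n_k})$. Let $x$ be the solution with $x(t_k)=Z_{n_k}$. For $n_k\le n\le n_{k+1}$ put $x_n=x(\ln n)$ and $u_n=Z_n-x_n$.

Since $x_{n+1}=x_n+h(x_n)/(n+1)+O(n^{-2})$, the inequalities of Gronwall and Doob give $E_k\max_n|u_n|^2\le C/n_k$. Taylor's formula gives
$$u_{n+1}=\nabla\phi_{\ln(1+1/n)}(x_n)\,u_n+\frac{Y_{n+1}}{n+1}+O\big(n^{-1}|u_n|^{1+\alpha}+n^{-1-\alpha}|u_n|+n^{-3/2-\alpha}+n^{-2}\big).$$
Put $J_n=(n+1)^{-1/2}\Phi_x(t_{k+1},\ln(n+1))$, which is $\mathcal F_{n_k}$-measurable. Iterating, we obtain
$$D_k:=\sqrt{n_{k+1}}\big(Z_{n_{k+1}}-f_k(Z_{n_k})\big)=\sum_{n_k\le n<n_{k+1}}J_nY_{n+1}+\rho_k,\qquad E_k|\rho_k|\le Cn_k^{-\alpha/2}.$$

Let $F$ be a function whose derivatives of orders $1$, $2$ and $3$ are bounded by $M$. Following Lindeberg, replace the $Y_{n+1}$ one at a time, starting from the last, by conditionally independent Gaussian vectors of covariance $\Sigma(x_n)$. The first order Taylor terms vanish. By (B2), each replacement changes the conditional expectation of $F$ by at most
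$$CM\big(n_k^{-1}(n_k^{-\alpha}+E_k|u_n|^\alpha)+n_k^{-1-\alpha/2}\big)\le CMn_k^{-1-\alpha/2}.$$
Moreover $\sum J_n\Sigma(x_n)J_n'$ is a Riemann sum equal to $Q_k(Z_{n_k})+O(n_k^{-\alpha})$. Hence
$$\Big|E_kF(D_k)-\int F\,d\mathcal N(0,Q_k(Z_{n_k}))\Big|\le CMn_k^{-\alpha/2}.$$
For a Borel set $S$, the function $F(z)=P(z+\varepsilon_{k+1}\eta_{k+1}\in S)$ allows $M=C\varepsilon_k^{-3}$. So the conditional law of $D_k+\varepsilon_{k+1}\eta_{k+1}$ is within $C\varepsilon_k$ of $\mathcal N(0,Q_k(Z_{n_k})+\varepsilon_{k+1}^2I)$ in total variation.

Take an independent sequence of uniform variables. Let $\mathcal G_k$ be generated by $\mathcal F_{n_k}$, and by the $\eta_j$ and the uniform variables with index $j\le k$. We have
$$\hat D_k:=\sqrt{n_{k+1}}\big(\hat Z_{k+1}-f_k(\hat Z_k)\big)=D_k+\varepsilon_{k+1}\eta_{k+1}+b_k,$$
where $b_k$ is $\mathcal G_k$-measurable and $|b_k|\le C\varepsilon_k|\eta_k|$. For Gaussian laws with uniformly positive covariances, total variation is Lipschitz in the mean and the covariance. By (10), the law of $\sigma_k(\hat Z_k)^{-1}\hat D_k$ given $\mathcal G_k$ is thus within $C\varepsilon_k(1+|\eta_k|)$ of $\mathcal N(0,I)$ on $\{Z_{n_k}\in B\}$.

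Now use the next uniform variable to perform a conditional maximal coupling on the whole space. This gives a $\mathcal G_{k+1}$-measurable standard Gaussian vector $\xi_{k+1}$, independent of $\mathcal G_k$, such that
$$P\big(\hat D_k\ne\sigma_k(\hat Z_k)\xi_{k+1},\ Z_{n_k}\in B\big)\le C\varepsilon_k.$$
The Borel–Cantelli lemma completes the proof. ∎

**Step 3: an auxiliary orbit.** Let $\Omega_{1,K}$ be the part of $\Omega_1$ on which (11) and $|\xi_{k+1}|\le k$ hold for all $k\ge K$. These events increase to $\Omega_1$ almost surely. Fix a large $K$ and write $\xi=(\xi_j)_{j>K}$.

By (10), Lemma 4 applies to every sequence $\xi$ obeying these bounds, and gives a map $H_\xi$. On $\Omega_{1,K}$, let $X^0$ be the solution on $[t_K,\infty)$ with $X^0(t_K)=H_\xi(\hat Z_K)$. Then $Z_{n_k}-X^0(t_k)$ is exponentially small, and $X^0$ is an orbit.

Let $\nu$ be the product of Lebesgue measure and the law of $\xi$. The vector $\hat Z_K$ has a density and is independent of $\xi$. Lemma 4 and Fubini's theorem therefore give the key property:
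$$\text{the law of }(X^0(t_K),\xi)\text{ restricted to }\Omega_{1,K}\text{ is absolutely continuous with respect to }\nu. \tag{12}$$

Let $X$ be any random orbit for which $U_n=\sqrt n(Z_n-X(\ln n))$ is tempered. Then $X-X^0$ is exponentially small at the times $t_k$, and hence at all times. Subtract $X(t_{k+1})=f_k(X(t_k))$ from (11), and use (10) and the Hölder continuity of $\nabla f_k$ and $Q_k$. With $q_k=Q_k(X^0(t_k))^{1/2}$, this gives
$$U_{n_{k+1}}=\Phi_{X^0}(t_{k+1},t_k)U_{n_k}+q_k\xi_{k+1}+e_{k+1},$$
where $e_k$ is exponentially small. Consequently, if $\psi$ solves the adjoint equation along $X^0$ on $(t_k,t_{k+1}]$, then
$$\begin{aligned}\psi(t_{k+1})'U_{n_{k+1}}-\psi(t_k+)'U_{n_k}&=\psi(t_{k+1})'(q_k\xi_{k+1}+e_{k+1}),\\ |q_k\psi(t_{k+1})|^2&=\int_{t_k}^{t_{k+1}}\psi'\Sigma(X^0)\psi\,ds .\end{aligned} \tag{13}$$

For a fixed orbit in place of $X^0$, and a square integrable adjoint solution $\psi$, the series $\sum_k\psi(t_{k+1})'q_k\xi_{k+1}$ has finite variance and converges almost surely. Apply this to a basis of such solutions and use (12). We find that, almost surely on $\Omega_{1,K}$,
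$$\lim_k\psi(t_k)'U_{n_k}\quad\text{exists for every }\psi\in\mathcal L_{X^0}. \tag{14}$$
Since $U_n$ is tempered, Lemma 3(a) gives the same conclusion for every $\psi\in\mathcal L_X$.

**Step 4: proof of part 1.** Let $X^1$ be the orbit given by Theorem 1, with normalized error $U^1_n$. By Step 3 for the dyadic grid, almost surely on $\Omega_0$ the limit
$$\ell(\psi)=\lim_k\psi(\ln2^k)'U^1_{2^k}$$
defines a linear form on $\mathcal L_{X^1}$. It vanishes on exponentially small solutions, because $U^1_n$ is tempered.

Let $v$ be the solution of $\dot v=A_{X^1}v$ with smallest initial norm such that $\psi'v=\ell(\psi)$ on $\mathcal L_{X^1}$. By Lemma 1(c), $v$ is tempered. The function $y=X^1+e^{-t/2}v$ satisfies
$$\dot y=h(y)+O\big(|e^{-t/2}v|^{1+\alpha}\big).$$
Lemma 1(b) gives an orbit $X$ with $y-X=O(e^{-\beta_1t})$ for some $\beta_1>1/2$. Its normalized error is $U^1_n-v(\ln n)$ plus an exponentially small term. This error is tempered, and it satisfies (5) by Lemma 3(a).

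**Step 5: proof of part 2.** Let $X$ be as in part 1, and take a grid containing infinitely many powers of $2$. By (5) and Lemma 3(a), all the limits in (14) vanish.

Fix a unit vector $b$. For $k>K$ put $a_k=V_{X^0}(t_k)^{-1/2}b$, and let $g_k$ be the minimizer in $\mathcal K_{X^0}(t_k,a_k)$. Sum the first identity of (13) for $g_k$ over all blocks. The boundary term at infinity vanishes, since $g_k$ coincides after $t_k$ with an element of $\mathcal L_{X^0}$. We obtain
$$a_k'U_{n_k}=\Xi_k+g_k(t_K)'U_{n_K}+\sum_{j\ge K}g_k(t_{j+1})'e_{j+1},\qquad \Xi_k=\sum_{j\ge K}g_k(t_{j+1})'q_j\xi_{j+1}.$$
By Lemma 2 and dominated convergence, the two terms following $\Xi_k$ tend to $0$ almost surely.

The variable $\Xi_k$ is a function $\Xi_k(z,\xi)$ of $z=X^0(t_K)$ and $\xi$. Fix $z$ such that the solution starting from $z$ converges. By (13), $\Xi_k(z,\xi)$ is exactly standard normal. By Lemma 2, the coefficient of each fixed $\xi_j$ tends to $0$. Hence
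$$E\big(\varphi(\xi)e^{is\Xi_k(z,\xi)}\big)\longrightarrow e^{-s^2/2}E\varphi(\xi) \tag{15}$$
for bounded $\varphi$ depending on finitely many coordinates. By density, (15) holds for all integrable $\varphi$.

Let $F\subset\Omega_{1,K}$ be an event. By (12), the law of $(X^0(t_K),\xi)$ restricted to $F$ has a density $\varphi(z,\xi)$ with respect to $\nu$. Integrating (15) in $z$, by dominated convergence, gives
$$E(\mathbf 1_Fe^{is\Xi_k})\to P(F)e^{-s^2/2}.$$
Thus $V_{X^0}(t_k)^{-1/2}U_{n_k}\to\mathcal N(0,I)$ stably on $\Omega_{1,K}$. Lemma 3(b) lets us replace $V_{X^0}$ by $V_X$. Letting $K\to\infty$ proves the assertion along the grid.

Finally, two integers $i$ and $j\ge2i$ can be joined by a finite chain of integers with successive ratios in $[2,4]$. So every sequence of integers tending to infinity has a subsequence lying in a grid with infinitely many powers of $2$. The convergence therefore holds along all integers. ∎

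### 5.3 Proof of Theorem 3

Let $\ell:(0,\infty)\to(0,1/2]$ be $C^1$ and nondecreasing, with $\ell(z)=(\ln(1/z))^{-1/2}$ near $0$. Put $\ell(z)=0$ for $z\le0$ and $h(z)=-z/2-z\ell(z)$. Then $h$ is $C^1$ and $\nabla h(0)=-1/2$. The Robbins–Siegmund theorem applied to $Z_n^2$ gives $Z_n\to0$. Every orbit is $O(e^{-t/2})$, so it suffices to show that $\sqrt nZ_n\to-\infty$ in probability.

Put $c_n=\prod_{k\le n}(1-\frac1{2k})^{-1}\sim\sqrt{\pi n}$, $u_n=c_nZ_n$ and $N_n=\sum_{k=2}^nc_kY_k/k$. Then
$$u_{n+1}=u_n-\kappa_nu_n^++N_{n+1}-N_n,\qquad\kappa_n=\frac{\ell(Z_n)}{n+1/2}. \tag{16}$$
If $u_n\ge1$, then $\kappa_n\ge c/(n\sqrt{\ln n})$. The function $F(u)=((u-1)^+)^2$ is convex, vanishes for $u\le1$, and has a Lipschitz derivative. Hence
$$EF(u_{n+1})\le\Big(1-\frac c{n\sqrt{\ln n}}\Big)EF(u_n)+\frac Cn .$$
By induction $EF(u_n)=O(\sqrt{\ln n})$, so $u_n^+/\sqrt{\ln n}\to0$ in probability.

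By (16), $u_n\le u_k^++N_n-N_k$ for all $k\le n$. Take $k=\lfloor n^{1-i/j}\rfloor$ for $1\le i<j$. The variables $(N_n-N_k)/\sqrt{\pi\ln n}$ converge jointly to the values $\mathsf B(i/j)$ of a Brownian motion. For every $L$ it follows that
$$\liminf_nP(u_n<-L)\ge P\Big(\min_{1\le i<j}\mathsf B(i/j)<0\Big).$$
The right side tends to $1$ as $j\to\infty$. ∎

## 6 Proofs of Theorems 4 and 5

### 6.1 Proof of Theorem 4

The functions in (2) are smooth on $\mathcal H\cap\{\sum_iz_i>0\}$. When $Z_n$ lies in a compact subset of this set, the urn contains at least $cn$ balls. For both sampling schemes, the next sample then equals $v$ with conditional probability $p_v(Z_n)+O(1/n)$.

Thus (1) holds with $\gamma_n=n$, bounded $Y_{n+1}$, $r_{n+1}=O(1/n)$, and conditional covariance $\Sigma(Z_n)+O(1/n)$. This proves part 1.

On $O=\mathcal H\cap(0,\infty)^d$ all the $p_v$ are positive, so the support of $\mu^z$ affinely spans $\mathcal H$. Hence $\Sigma(z)$ is positive definite on the direction space of $\mathcal H$. So (B1) and (B2) hold with $\alpha=1/2$, which proves part 2. ∎

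### 6.2 Proof of Theorem 5

The pair $(x_n,y_n)$ satisfies (1) with $\gamma_n=n$, $r_n=0$, bounded noise, and
$$h(x,y)=\big(-x^{p+1}/p,\ -(1/2+bx^q)y\big).$$
The covariance $\Sigma$ is diagonal and polynomial, and $\Sigma(0)=I$. The Robbins–Siegmund theorem, applied first to $x_n^2$ and then to $y_n^2$, gives convergence to $0$. Theorem 2 applies near $0$ and provides an orbit $X=(x,y)$.

By (12), almost surely the auxiliary orbit $X^0$ does not lie on the line $\{x=0\}$ at any integer time. Its first coordinate is therefore eventually of the form $\pm(t+c)^{-1/p}$. Since $X-X^0$ is exponentially small, the same holds for $x(t)$.

The coordinate $y(t)$ is exponentially small. By Lemma 3, we may compute the normalization along the orbit $(x(t),0)$. Along it $V$ is diagonal and $V_{11}\to1$. Put $\psi(t)=\exp\int_{t_0}^tb\,x(s)^qds$. Then (3) becomes
$$V_{22}(t)^{-1}=\psi(t)^2\Big(\frac1{\int_{t_0}^t\psi^2}+\frac1{\int_t^\infty\psi^2}\Big).$$

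Suppose that $q<p$. If $b>0$ the second fraction vanishes, and if $b<0$ it dominates the first. In both cases l'Hôpital's rule gives $V_{22}(t)\sim t^{q/p}/(2|b|)$.

Suppose that $q=p$. Then $\psi$ is proportional to $(t+c)^b$ and the second fraction vanishes. We get $V_{22}(t)\sim t/(1+2b)$ for $b>-1/2$, and $V_{22}(t)\sim t\ln t$ for $b=-1/2$.

Finally, $e^{t/2}y(t)$ is a constant multiple of $1/\psi(t)$. It is $o(V_{22}(t)^{1/2})$ whenever $\int^\infty\psi^2=\infty$, which is the case if $b>0$ or $q=p$. ∎

## 7 Examples

### 7.1 Touch Points in Dimension One

For $d=1$, formula (4) gives $V=\Sigma_Y/|1+2A|$. At a touch point, under (A1) and (A2),
$$\sqrt n\,(Z_n-X(\tau_n))\to\mathcal N(0,\Sigma_Y)\quad\text{stably},$$
whatever the order of vanishing of $h$. For $h=0$ the orbit is constant, and this is Heyde's theorem on martingale tails [Hey77].

This covers the case $\eta=1$ of the generalized elephant random walk [MRS24, Open Problem 2.13] when the response function is $C^1$. The fluctuations of the empirical speed around a random orbit are then Gaussian, with variance $1-s_0^2$, where $s_0$ is the limiting speed.

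### 7.2 A Resonant Drift

Let $h(x,y)=(-\lambda x,\,-2\lambda y+x^2)$ with $0<\lambda<1/4$. The gap condition of [LT] fails. Solving the differential equation and applying Theorem 1, we find random variables $w_1,w_2$ such that, under (A1) and (A2), stably on $\{Z_n\to0\}$,
$$\sqrt n\Big(Z_n-\big(w_1e^{-\lambda\tau_n},\ (w_2+w_1^2\tau_n)e^{-2\lambda\tau_n}\big)\Big)\to\mathcal N(0,V),\qquad V_{ij}=\frac{(\Sigma_Y)_{ij}}{1-(i+j)\lambda}.$$

## 8 Discussion

Under (B1) and (B2), convergence alone implies Gaussian fluctuations around an orbit. We have not studied when convergence occurs.

Critical eigenvalues combined with singular noise, or with general random steps, are not covered. Singular noise can arise when an urn converges to the boundary. For instance, at the touch point of the triangular urn mentioned in [LT] we have $\Sigma_Y=0$, so Theorem 1 only gives an error $o(n^{-1/2})$ in probability. The extension to Banach spaces, also proposed in [LT], is not treated here.
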